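# Summarizing Skewed Streams Without Labels: The k Largest Frequencies from O(k) Counters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The skew of a data stream is described by its rank–frequency curve, the list of its counts in decreasing order. Sparse recovery finds this curve to within a constant times $\mathrm{res}_k$, the $L_2$ norm of all but the $k$ largest counts. It also identifies the items, and so needs $\Omega(k\log(n/k))$ counters. Hashing the identities first reduces the cost to $O(k\log k)$.

We show that the logarithm can be removed. For any fixed failure probability, a linear sketch with $O(k)$ counters recovers the curve with error $O(\mathrm{res}_k)$, and this size is optimal. Its query procedure builds an approximate perfect hash function for the frequent items without having to identify them.

The same structure estimates the $L_2$ norm with additive error $\mathrm{res}_k/\sqrt k$. Among linear sketches of real vectors, the resulting space bound is optimal up to a constant factor at every curve, even against a sketch that is told the curve to within a factor of two.

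**Keywords:** data streams, linear sketches, skew, sparse recovery, second frequency moment, perfect hashing.

## 1 Introduction

Many questions about a stream concern the sizes of its counts and not the items they belong to. A network operator may ask how much traffic the largest flows carry. A query optimizer needs the size of a self-join. The user of a sketch wants to know how skewed the data is, since that determines how accurate the sketch will be.

Cormode and Muthukrishnan [7] showed that skew makes summaries smaller. For Zipf data with parameter $z$, they estimate the $L_2$ norm to relative error $\varepsilon$ with $O(\varepsilon^{-4/(1+2z)})$ counters when $\frac12<z\le1$, and $O(\varepsilon^{-2/(1+z)})$ counters when $z>1$. Their analysis uses the fact that a table of width $w$ keeps about $\sqrt w$ frequent items apart. We ask how far this idea can be taken: can $w$ counters keep $\Omega(w)$ frequent items apart?

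The known way to separate $k$ frequent items is to find them and subtract them. This pays a logarithmic factor for their names, even when the answer mentions no names. Static hashing suggests that the payment may be avoidable, since a perfect hash function for $k$ keys takes only $O(k+\log\log n)$ bits [17]. But that function is chosen after the keys are known, whereas a sketch is fixed in advance. We show that a sketch can obtain the same saving.

Write $a^*$ for the sorted magnitudes of a vector $a\in\mathbb R^n$, and $\mathrm{res}_k(a)$ for the norm that remains when its $k$ largest entries are removed. The upper bounds below hold for each input, with any fixed failure probability and any fixed $\gamma>0$. The lower bounds are for linear sketches of real vectors that succeed with probability $0.9$. Our *contributions* are as follows.

1. We give a sketch with $O(k)$ counters that returns a list $b$ with $\|b-a^*\|_2=O(\mathrm{res}_k(a))$. With $O(k/\varepsilon^{1+\gamma})$ counters it returns $k$ numbers with error at most $(1+\varepsilon)\mathrm{res}_k(a)$. The latter task needs $\Omega(k/\varepsilon)$ counters when $n\ge 2k/\varepsilon$.

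2. We estimate $\mathrm{res}_k(a)$ within a factor $1\pm\varepsilon$ using $O(k/\varepsilon^{2+\gamma})$ counters. For constant $\varepsilon$, the best earlier bound we know is $O(k\log k)$ [16].

3. We estimate $\|a\|_2$ with additive error $\mathrm{res}_k(a)/\sqrt k$ using $O(k)$ counters. The classical bound for this space is $\|a\|_2/\sqrt k$ [1]. A similar bound holds for inner products.

4. For every $a$ with $\mathrm{res}_k(a)>0$, we show that this additive error requires $\Omega(k)$ counters, even on nonnegative inputs whose curve is within a factor of two of $a^*$.

Each update to an $O(k)$-counter sketch changes $O(\log k)$ counters, and queries on integer data take polynomially many operations. The constants are large, and we make no claim of practicality.

### 1.1 Map.

Section 2 fixes the model and Section 3 defines the sketch. Section 4 covers earlier work and the tools we need. Section 5 separates the frequent items and recovers the curve. Section 6 treats the second frequency moment and the residual norm.

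## 2 Model and Queries

A vector $a\in\mathbb R^n$ starts at zero and receives additive updates of either sign to its entries. A *linear sketch* with $m\ge1$ counters stores $Aa$, for a random $m\times n$ matrix $A$ chosen independently of $a$. A query may apply any function to $A$ and $Aa$.

Norms without a subscript are Euclidean, $a_I$ is the restriction of $a$ to a set $I$, and lists are padded with zeros as needed. In the analysis we number the items so that $|a_1|\ge|a_2|\ge\cdots$. Then $a_i^*=|a_i|$ and $\mathrm{res}_k(a)^2=\sum_{i>k}a_i^2$. We consider three queries.

- **Rank–frequency query.** Return a list close to $a^*$.
- **Second frequency moment.** Estimate $\|a\|^2$, or equivalently $\|a\|$.
- **Residual norm.** Estimate $\mathrm{res}_k(a)$.

Throughout, $0<\varepsilon\le1$ and the failure probability $\delta>0$ is fixed. Hidden constants may depend on $\delta$ and on other parameters described as fixed. They never depend on $n$, $k$, $\varepsilon$ or $a$.

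## 3 The Forest Sketch

We replace each bucket of a hash table by a tree, and give each item a random path down its tree. The item is recorded along that path with a weight that halves at each step. Two colliding items usually part within a few steps, while their weights are still large. On the other hand, the precise end of a path has little effect on the record, so we need not pay to learn it.

**Parameters.** Fix an integer $q\ge4$ and put
$$\beta=\delta/14,\qquad \mu=4q+2,\qquad d=\mu(\mu+2),\qquad B=2^{\mu+1}.$$
These are constants. Let $w$ be the least power of two with $w\ge16k/\beta^2$. Let $r$ be the least power of two with $r\ge\log_2w$, and let $s=23r$. Let $L$ be the least integer with $B^L\ge w/\beta$.

Take $w$ complete $B$-ary trees of depth $L$, divided into *groups* of $r$ trees. The depth of a node $v$ is written $|v|$, and roots have depth zero. A $(6r+d+1)$-wise independent function $h$ maps items uniformly to leaves. A node *contains* item $i$ if it lies on the path to $h(i)$. With $d$-wise independent random signs $\sigma_i$, define
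$$y_v=\sum_{i\text{ in }v}\sigma_ia_i,\qquad f_v=2^{-|v|}y_v .$$

The vector $f$ is not stored. The sketch consists of the following, with independent randomness except where stated.

1. For each group, the product of a sign matrix $G$ with the part of $f$ in that group. The matrix has $O(s)$ rows (Fact 4.2) and is shared by all groups.
2. A Count sketch of $f$ with $2d-1$ rows of width $w$.
3. A second copy of parts 1 and 2, with the same $h$ and all other randomness fresh. Its signs and vectors are written $\sigma',y',f'$.
4. The $O(1)$ counters of Lemma 4.3.
5. For each group, the power sums $\sum_i a_i i^j$ over its items, for $0\le j<2s$. These use the original item names and are needed only for exactly sparse inputs.

All parts are linear in $a$, and there are $O(w)=O(k)$ counters in total.

**Update Procedure.** An update changes $L+1$ entries of $f$, all in one group. It therefore changes $O(\log w)$ counters.

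For integer data with $|a_i|\le M$, we scale $f$ and $G$ to be integral and keep part 5 modulo a prime of order $n+M$ exceeding $n+2M$. For $k\le n$, the summary and its hash functions then occupy $O(k\log(nM))$ bits. The queries below take $\mathrm{poly}(k,\log(nM))$ arithmetic operations, and may use that much working memory.

## 4 Skew and Residual Norms

Bounds in terms of $\mathrm{res}_k$ make no assumption about the data and improve as the skew grows. For a Zipf curve with fixed $z>\frac12$ and $k\le n/2$, we have $\mathrm{res}_k(a)/\sqrt k=\Theta(k^{-z}\|a\|)$.

**Related work.** Recovering $a$ itself with error $(1+\varepsilon)\mathrm{res}_k(a)$ takes $O(\varepsilon^{-1}k\log(n/k))$ counters [11], and the logarithm is necessary [8, 20]. Li, Lin and Woodruff [16] note that hashing to a domain of polynomial size, as in [13], gives $O(k\log k)$ counters for the residual norm. The same reduction applies to the curve. Price [19] recovers $k$ entries from $O(k)$ counters when their positions are supplied at query time. Our queries receive no positions.

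Chen, Indyk and Woodruff [5] also save space by discarding labels. They estimate how many items have each frequency in an insertion-only stream, with guarantees aimed at the low frequencies.

For norms and joins, subtracting the frequent items before estimating is due to Ganguly et al. [9, 10]. This approach gives residual error bounds with logarithmic overhead. Larsen, Pagh and Tětek [15] obtain inner product error $O(\|a\|_1\|a'\|_1/k)$ from three Count sketch rows. Since $\mathrm{res}_k(a)\le\|a\|_1/\sqrt k$, our Corollary 6.3 implies this error at constant failure probability, though not their variance bound.

Our method also borrows from earlier work. Geometrically weighted trees appear in sparse recovery for earth mover distance [12], and counting subtrees is standard in model-based recovery [3]. Our coarse-to-fine search follows the idea of Backurs et al. [2], who adapt navigating nets to sketches. The use of medians to control high moments appears in [15, 19]. What is new here is to impose a random forest on an unstructured vector, show that it can be decoded with $O(1)$ counters per frequent item, and extract a separating partition from it.

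**Tools.** We use two known facts.

FACT 4.1 ([4]; [15, Lemma 3]). *Let $C$ be the matrix of one Count sketch row of width $w$, with pairwise independent buckets and 4-wise independent signs. For fixed vectors $u,x$, the error $\zeta=C^{\top}Cu-u$ has mean zero, and $\mathsf E\langle x,\zeta\rangle^2\le2\|x\|^2\|u\|^2/w$.*

FACT 4.2 ([6, 14]). *A normalized sign matrix $G$ with $O(t)$ rows and $O(t)$-wise independent entries preserves the norm of a fixed vector within $1\pm\frac1{10}$ with probability $1-2^{-t}$.*

By the usual net argument, $O(s)$ rows then suffice for any fixed family of $2^{O(s)}$ subspaces of dimension at most $s+1$. That is, with probability $1-2^{-s}$, every vector $x$ in every one of them satisfies $\frac12\|x\|\le\|Gx\|\le2\|x\|$.

We also need a rough value for the noise in one tree. The next lemma is a form of the tail estimator of Nakos and Song [18].

LEMMA 4.3. *From $O(1)$ counters we can compute $\tau\ge0$ such that, with probability $1-4\beta$,*
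$$|a_{w+1}|\le\tau,\qquad \mathrm{res}_w(a)^2\le w\tau^2=O(\mathrm{res}_k(a)^2).\tag{4.1}$$

*Proof.* Sample items pairwise independently at a rate $\lambda\in[\beta/(2k),\beta/k]$. Let $F$ be the second moment of the sample. The sketch of [1] gives $\hat F\in[F/2,2F]$ with probability $1-\beta$.

With probability $1-2\beta$, none of the first $k$ items is sampled and $F\le\lambda\,\mathrm{res}_k(a)^2/\beta$.

For the other direction, put $j=w/2$ and $Y=\sum_i\min(a_i^2,a_j^2)$. Then $Y\ge ja_j^2$ and $Y\ge\mathrm{res}_j(a)^2$. The sampled part of $Y$ has mean $\lambda Y$ and variance at most $\lambda Ya_j^2\le\lambda Y^2/j$. So $F\ge\lambda Y/2$, except with probability $4/(\lambda j)\le\beta$.

Set $\tau^2=4\hat F/(\lambda j)$. Then $\mathrm{res}_j(a)^2\le j\tau^2\le8\,\mathrm{res}_k(a)^2/\beta$. Since $ja_{w+1}^2\le\mathrm{res}_j(a)^2$, this gives (4.1). □

From now on we condition on a value of $\tau$ satisfying (4.1). The rest of the sketch is independent of it. Items $1,\dots,w$ form the *head*, and the others the *tail*. We split $f=f^H+f^T$ and $y=y^H+y^T$ accordingly.

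## 5 Rank–Frequency Queries

### 5.1 Recovering the Forest Vector

We first recover $f$ with constant average error per tree, in units of $\tau$. We work in one group at a time.

A *tip* of an ancestor-closed set of nodes is a member with no child in the set. A *shape* consists of:

- a *base*, which is an ancestor-closed set of at most $s$ nodes including all $r$ roots; and
- one downward path, possibly empty, from each tip of the base.

A vector *fits* the shape if it vanishes outside it, and its value at each path node is half its value at that node's parent. Such vectors form a subspace of dimension at most $s$. A vector is *simple* if it fits some shape.

LEMMA 5.1. *With probability $1-\beta$, every group contains fewer than $6r$ head items, and $f^H$ is simple in every group.*

*Proof.* A given group receives $6r$ or more head items with probability at most $\binom w{6r}(r/w)^{6r}\le2^{-6r}$.

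For a set $J$ of items in the group, let $S(J)$ consist of the roots, the nodes containing at least two items of $J$, and the first node on each item's path (if any) that contains no other item of $J$. If $J$ is the set of head items in the group and $|S(J)|\le s$, then $f^H$ is simple with base $S(J)$.

Fix $J$ with $|J|\le6r$, and condition on all its items falling in the group. Their leaves are independent and uniform. Reveal them in turn, and let $X_j$ count the nodes of the $j$th path that lie on earlier paths. Then $|S(J)|\le7r+\sum_jX_j$.

Given the earlier paths, $\Pr[X_j>\ell]\le6B^{-\ell}$, so the conditional mean of $2^{X_j}$ is at most $4$. Hence
$$\Pr[|S(J)|>23r]\le4^{6r}2^{-16r}=2^{-4r}.$$
Summing over sets $J$ of head items costs a factor $\sum_j\binom wj(r/w)^j\le e^r$. So the group fails with probability at most $2^{-6r}+2^{-2r}\le2/w^2$. A union bound over the groups completes the proof. □

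If $\tau=0$, all nonzero items belong to the head. By Lemma 5.1 each group has at most $s$ of them, and its $2s$ power sums determine them by Prony's method (Reed–Solomon decoding, in the modular case). Every query can then be answered exactly. We assume $\tau>0$ from here on.

For $\theta>0$, let $N_\theta(g)=\{v:|g_v|\ge\theta\}$. If $g$ is simple with base $S$, then $S\cup N_\theta(g)$ is the node set of a shape with the same base. The restriction of $g$ to this set is called its *trimming* at $\theta$. Each path loses squared norm at most $\frac43\theta^2$, so trimming moves $g$ by at most $2\sqrt s\,\theta$.

The next two lemmas show that a coarse approximation leaves only $2^{O(s)}$ possibilities for a finer shape, however deep the trees are.

LEMMA 5.2. *If $g,g'$ are simple and $\|g-g'\|\le c\sqrt s\,\theta$, then $|N_\theta(g)\triangle N_\theta(g')|\le(c^2+4)s$.*

*Proof.* At most $c^2s$ nodes have $|g_v-g'_v|>\theta$. At any other node of the symmetric difference, one of $|g_v|,|g'_v|$ lies in $[\theta,2\theta)$. A simple vector has at most $2s$ such entries: $s$ in its base and one on each path. □

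LEMMA 5.3. *Fix a constant $c$ and let $g$ be simple. There are $2^{O(s)}$ shapes whose node set $T$ satisfies $|T\triangle N_\theta(g)|\le cs$. They can be listed in time $2^{O(s)}$, given $g$ and its shape.*

*Proof.* Let $T_0$ be the union of $N_\theta(g)$ and the base of $g$. It is ancestor-closed, it has at most $s$ tips, and $|T\triangle T_0|\le(c+1)s$. We describe the new shape in three steps.

First give its base $S$, by listing the children of each node in breadth-first order. There are at most $2^{Bs}$ choices.

Next give $T\cap T_0$. Order the tips of $T_0$, and assign each node of $T_0$ to the first tip at or below it. This divides $T_0$ into at most $s$ paths. Since $T$ is ancestor-closed, it omits a bottom segment of each. The segment lengths total at most $(c+1)s$, so there are $2^{O(s)}$ choices.

Finally consider the path leaving each tip of $S$. Its part inside $T_0$ is an initial segment, and is already determined by $T\cap T_0$. The remaining parts have total length at most $(c+1)s$. Their lengths and steps can be chosen in $2^{O(s)}B^{(c+1)s}$ ways.

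Since $L=O(s)$, all these descriptions can be generated and checked in time $2^{O(s)}$. □

**Decoding a group.** Start with $g=0$ and $\theta=\|Gf\|/\sqrt s$. While $\theta\ge\tau$, do the following.

1. List the shapes whose node sets differ from $N_\theta(g)$ in at most $630s$ nodes.
2. Among vectors fitting a listed shape, find $g^+$ minimizing $\|Gg^+-Gf\|$.
3. If $\|g^+-g\|\le36\sqrt s\,\theta$, replace $g$ by $g^+$. In either case, halve $\theta$.

Each round solves $2^{O(s)}=\mathrm{poly}(w)$ least squares problems. On integer data there are $O(\log(nMw))$ rounds. Let $\hat f$ be the concatenation of the final vectors of all groups.

LEMMA 5.4. *With probability $1-3\beta$, we have $\|\hat f-f\|^2\le C_0w\tau^2$, for a constant $C_0$.*

*Proof.* Fix $h$ and $\sigma$ so that Lemma 5.1 holds, and restrict all vectors to one group. Let $\mathcal F$ be the family of shapes whose node sets are within $1259s$ nodes of $N_\theta(f^H)$ for some $\theta>0$. The set $N_\theta(f^H)$ takes at most $s(L+1)+1$ values, so $|\mathcal F|=2^{O(s)}$ by Lemma 5.3.

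Neither $\mathcal F$ nor $f$ depends on $G$. By Fact 4.2 and a union bound, with probability $1-\beta$ every group satisfies
$$\tfrac12\|x-f\|\le\|G(x-f)\|\le2\|x-f\|\quad\text{for all $x$ fitting a shape in }\mathcal F.\tag{5.1}$$

Put $\nu=\|f^T\|$. We claim that each round with $\sqrt s\,\theta\ge\nu$ preserves the invariant
$$\|g-f\|\le24\sqrt s\,\theta .$$
It holds initially, by (5.1) with $x=0$.

In such a round, $\|g-f^H\|\le25\sqrt s\,\theta$. By Lemma 5.2, $N_\theta(g)$ and $N_\theta(f^H)$ differ in at most $629s$ nodes. So every listed shape is in $\mathcal F$, and the trimming of $f^H$ at $\theta$ fits a listed shape. That trimming is within $3\sqrt s\,\theta$ of $f$. Now (5.1) gives $\|g^+-f\|\le12\sqrt s\,\theta$. The step is therefore accepted, and the invariant holds for $\theta/2$.

Let $\theta_*$ be the first value of $\theta$ below $\max(\tau,\nu/\sqrt s)$. The invariant holds when this value is reached. Later rounds move $g$ by at most $72\sqrt s\,\theta_*$ in total, because of the test in step 3. So the final error in the group is at most $96\max(\sqrt s\,\tau,\nu)$.

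Summing over groups gives $\|\hat f-f\|^2\le96^2(23w\tau^2+\|f^T\|^2)$. Finally, $\mathsf E\|f^T\|^2\le\frac43\mathrm{res}_w(a)^2\le\frac43w\tau^2$, and we apply the Markov inequality. □

### 5.2 Separating the Frequent Items

The error in $\hat f$ could be concentrated enough to hide a collision between two very large items. We use part 2 of the sketch to spread it out. By linearity we have a Count sketch of $f-\hat f$. Let $\tilde f_v$ be $\hat f_v$ plus the median of its $2d-1$ estimates of $(f-\hat f)_v$, and put $\tilde y_v=2^{|v|}\tilde f_v$.

Call $v$ *marked* if $|\tilde y_v|>8^{|v|}\tau$. Call a node *split* if it has two marked descendants, neither an ancestor of the other. Ancestors of split nodes are split, and leaves are not. The first node that is not split on a root-to-leaf path is a *cell*. The cells partition the items, and can be computed because the forest has only $O(w^2)$ nodes.

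The *leader* of a cell is its lowest-numbered item, which has the largest magnitude. An empty cell receives a dummy leader with count zero. Define
$$\tilde a_i=\begin{cases}|\tilde y_c|&\text{if $i$ is the leader of cell $c$},\\0&\text{otherwise.}\end{cases}$$
The query procedure knows the values in $\tilde a$, although it does not know their positions.

THEOREM 5.5. *With probability $1-6\beta$, there are numbers $Q_c\ge2^{|c|}$, one for each cell, such that*

1. $\sum_{i\text{ in }c}(\tilde a_i-|a_i|)^2\le Q_c^2\tau^2$ *for every cell $c$;*
2. $\sum_cQ_c^q=O(w)$*;*
3. $\sum_cQ_c^2\|a_c\|^2=O(\|a\|^2)$.

*Proof.* Scale so that $\tau=1$. Let $\mathcal E$ be the event that Lemma 5.4 holds and the head items have distinct leaves. Two head items share a leaf with probability at most $\binom w2/(wB^L)\le\beta$, so $\Pr[\mathcal E]\ge1-4\beta$. Put
$$e_v=y_v^T+\mathbf 1_{\mathcal E}\,2^{|v|}(\tilde f_v-f_v).$$
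On $\mathcal E$ we have $\tilde y_v=y_v^H+e_v$.

We define one random variable for each tree, bound its moments, and then show that it controls every error in that tree. All moment bounds are conditional on $h(i)$, for an arbitrary fixed item $i$.

*Noise at a node.* Fix $h,\sigma,G$ in $\mathcal E$. By Fact 4.1, one row errs by more than $t$ with probability at most $2C_0/t^2$. The median does so only if $d$ rows do, which has probability at most $(8C_0/t^2)^d$. So its $d$th moment is $O(1)$.

Item $i$ contributes at most $1$ to $|y_v^T|$. Expand the $d$th power of the remaining sum, and group terms by which indices coincide. Terms with an index occurring exactly once have mean zero. Each block of $t\ge2$ equal indices contributes a factor of at most $\sum_{j>w}|a_j|^t/w\le1$, by (4.1). There are $O(1)$ patterns and $d$ is even. Hence
$$\mathsf E\,|e_v|^d=O(2^{d|v|}).\tag{5.2}$$

*The difficulty of a tree.* For a given tree, define three quantities.

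- $\Delta$ is the least depth at which no node of the tree contains two head items. If there is no such depth, $\Delta=L$.
- $W$ is the number of its head items plus the sum of $a_j^2$ over its tail items.
- $Z=1+\sum_v(4^{-|v|}|e_v|)^{\mu+2}$, summed over its nodes.

Let $R=\max(2^\Delta,W,Z)$. We claim that $\mathsf ER^\mu=O(1)$.

A union bound over pairs of head items, treating those that include $i$ separately, gives $\Pr[\Delta>\ell]\le2B^{-\ell}$. As $B=2^{\mu+1}$, we get $\mathsf E2^{\mu\Delta}=O(1)$.

The weights summed in $W$ are each at most $1$, and total at most $2w$ over all items. The same expansion by patterns gives $\mathsf EW^\mu=O(1)$.

Finally, since $d=\mu(\mu+2)$, the Minkowski inequality and (5.2) give
$$(\mathsf EZ^\mu)^{1/\mu}\le1+O(1)\sum_{\ell\ge0}B^\ell2^{-(\mu+2)\ell}=O(1).$$

*Errors within a tree.* Assume $\mathcal E$. Every node has $|e_v|\le4^{|v|}Z$. Call a marked node *false* if it contains no head item. A false node has $|e_v|>8^{|v|}$. Thus $2^{|v|}\le Z$, and there are at most $Z$ false nodes.

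(a) *Every cell has $2^{|c|}\le R$.* This is clear for roots. Otherwise the parent of $c$ has two incomparable marked descendants of depth at least $|c|$. If both contain head items, then $\Delta\ge|c|$. If one is false, then $Z\ge2^{|c|}$.

(b) *The tree has at most $3BR^2$ cells.* Each split node lies on the path to a head item or to a false node. There are at most $2R$ such paths. By the argument in (a), each has at most $\log_2R\le R$ split nodes. Every cell other than the root is a child of a split node.

(c) *If head items $j<j'$ share a cell, then $|a_{j'}|\le2R^3$.* At depth $\Delta$ they lie in distinct nodes, each with exactly one head item. At that depth, the noise and the marking threshold are both at most $R^3$. If $|a_j|\ge|a_{j'}|>2R^3$, both nodes are marked. All their common ancestors are then split, so the items lie in different cells.

By (c), the non-leaders of a cell have total squared count at most $4R^7+R\le5R^7$. By (a), $|e_c|\le R^3$. If the leader is a head item, its error in $\tilde a$ is at most $R\cdot2R^3+R^3\le3R^4$. Otherwise the cell has no head item, and the leader's error is at most $R^3+1$. So statement 1 holds with $Q_c=4R^4$, and $Q_c\ge2^{|c|}$ by (a).

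By (b), each tree contributes $O(R^{4q+2})=O(R^\mu)$ to the sum in statement 2. Each item $i$ contributes $16a_i^2R^8$ to the sum in statement 3, where $R$ belongs to the tree containing $i$. Our moment bound holds conditional on $h(i)$, so these contributions have total expectations $O(w)$ and $O(\|a\|^2)$. Two applications of the Markov inequality finish the proof. □

### 5.3 Upper Bounds

THEOREM 5.6. *Fix $p\ge2$. With $O(k)$ counters we can return a list $b$ such that, with probability $1-\delta$,*
$$\|b-a^*\|_p=O\big(k^{1/p-1/2}\,\mathrm{res}_k(a)\big).$$
*For fixed $\gamma>0$, with $O(k/\varepsilon^{1+\gamma})$ counters we can return a list $b$ of $k$ numbers such that $\|b-a^*\|_2\le(1+\varepsilon)\mathrm{res}_k(a)$ with probability $1-\delta$.*

*Proof.* Take $q\ge p$, and let $b$ list the values $|\tilde y_c|$ in decreasing order. Sorting two vectors does not increase their $L_p$ distance. So Theorem 5.5 gives
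$$\|b-a^*\|_p^p\le\sum_i\big|\tilde a_i-|a_i|\big|^p\le\sum_cQ_c^p\tau^p=O(w\tau^p).$$
The first claim follows from (4.1).

For the second, use a parameter $K\ge k$ in place of $k$, take $p=2+2/\gamma$, and keep the first $k$ values. By the Hölder inequality,
$$\sum_{i\le k}(b_i-a_i^*)^2\le k^{1-2/p}\|b-a^*\|_p^2=O\big((k/K)^{1/(1+\gamma)}\big)\,\mathrm{res}_k(a)^2 .$$
This is at most $\varepsilon\,\mathrm{res}_k(a)^2$ for a suitable $K=O(k/\varepsilon^{1+\gamma})$. The remaining ranks contribute exactly $\mathrm{res}_k(a)^2$. □

### 5.4 Lower Bounds

THEOREM 5.7. *Let $n\ge2k/\varepsilon$. Suppose that for each $a\in\mathbb R^n$, a linear sketch returns $k$ numbers with $\|b-a^*\|\le(1+\varepsilon)\mathrm{res}_k(a)$ with probability $0.9$. Then it has $\Omega(k/\varepsilon)$ counters. For any finite approximation factor and $n\ge k$, it needs $\Omega(k)$ counters, even if longer lists are allowed.*

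*Proof.* Put $N=k+\lfloor k/(300\varepsilon)\rfloor$, and suppose there are $m\le N/16$ counters. Let $x$ be a standard Gaussian vector on the first $N$ coordinates. Choose a random ordered set $J$ of $k$ of them, and add $kD,(k-1)D,\dots,D$ to these to obtain $a$.

For large $D$, with probability $0.99$ the first $k$ values of $a^*$ are the entries $a_J$ in order. Also $\mathrm{res}_k(a)^2\le10(N-k)$ with probability at least $0.9$. A correct answer has squared error at most $3\varepsilon\,\mathrm{res}_k(a)^2$ on the first $k$ ranks. Thus, given $J$, we can estimate $x_J$ with squared error at most $k/10$, with probability at least $0.79$.

Now fix the matrix, restricted to these $N$ coordinates, and let $P$ project onto its row space. Given $J$ and the counters, $x_J$ is Gaussian with covariance $I-P_{JJ}$. Since $\mathsf E\,\mathrm{tr}P_{JJ}\le k/16$, the trace is at most $k/4$ with probability at least $3/4$. The covariance then has at least $k/2$ eigenvalues that are at least $1/2$.

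Shifting a centered Gaussian cannot increase the mass of a centered ball. So the squared error of any estimate stochastically dominates $\frac12\chi^2_{\lceil k/2\rceil}$, whose median exceeds $k/10$. The estimate therefore fails with probability at least $3/8$, a contradiction.

For the last statement take $N=k$, so that the residual norm is zero. □

## 6 Second Frequency Moment Estimation

### 6.1 Upper Bounds

Taking the norm of the list $b$ would give error $O(\mathrm{res}_k(a))$. To gain a further factor of $\sqrt k$, we need the errors of different cells to cancel. We keep the cells found by the first copy and measure them with the second.

Let $\hat f'$ be the result of decoding the second copy. Two of its Count sketch rows, applied to $f'-\hat f'$, give two estimates of $y'_c$:
$$y'_c+2^{|c|}\zeta_c\qquad\text{and}\qquad y'_c+2^{|c|}\bar\zeta_c ,$$
where $\zeta,\bar\zeta$ are the errors in Fact 4.1. For a set $\mathcal A$ of cells, let $\hat U$ be the sum over $\mathcal A$ of the products of these two estimates.

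LEMMA 6.1. *Let $\mathcal A$ be chosen using only the first copy, and put $U=\sum_{c\in\mathcal A}\|a_c\|^2$. With probability $1-10\beta$, Theorem 5.5 holds and*
$$(\hat U-U)^2=O\Big(\tau^2\sum_{c\in\mathcal A}Q_c^2\|a_c\|^2+w\tau^4\Big).$$

*Proof.* Let $\mathcal E'$ be the event that Lemma 5.4 holds for the second copy. It has probability at least $1-3\beta$. Condition on $h$ and a first copy satisfying Theorem 5.5. With all sums over $\mathcal A$,
$$\hat U-U=\Big(\sum_c{y'_c}^2-U\Big)+\sum_c2^{|c|}y'_c(\zeta_c+\bar\zeta_c)+\sum_c4^{|c|}\zeta_c\bar\zeta_c .$$

The signs $\sigma'$ are independent of the cells. So the first term has second moment $4\sum_c\sum_{i<j\text{ in }c}a_i^2a_j^2$. Here $j$ is never a leader, and statement 1 of Theorem 5.5 bounds this by $4\tau^2\sum_cQ_c^2\|a_c\|^2$.

Next fix $\sigma'$ and $\hat f'$ in $\mathcal E'$. Then $\zeta$ and $\bar\zeta$ are independent, and each satisfies $\mathsf E\langle x,\zeta\rangle^2=O(\tau^2\|x\|^2)$ for every fixed $x$. The second term has second moment $O(\tau^2\sum_c4^{|c|}{y'_c}^2)$. Averaged over $\sigma'$, this is $O(\tau^2\sum_cQ_c^2\|a_c\|^2)$.

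For the third term, apply the same bound first to $\zeta$ and then to $\bar\zeta$. Its second moment is $O(\tau^4\sum_c16^{|c|})$. This is $O(w\tau^4)$, since $16^{|c|}\le Q_c^q$.

The Markov inequality applied to $\mathbf 1_{\mathcal E'}(\hat U-U)^2$ completes the proof. □

THEOREM 6.2. *With $O(k)$ counters we can estimate $\|a\|$ with additive error at most $\mathrm{res}_k(a)/\sqrt k$, with probability $1-\delta$.*

*Proof.* Let $\mathcal A$ consist of all cells, so that $U=\|a\|^2$. By (4.1), $w\tau^2=O(\|a\|^2)$. Lemma 6.1 and statement 3 of Theorem 5.5 then give $|\hat U-U|=O(\tau\|a\|)$. Hence $\sqrt{\max(\hat U,0)}$ is within $O(\tau)=O(\mathrm{res}_k(a)/\sqrt k)$ of $\|a\|$. Enlarging $k$ by a constant factor removes the constant. Including Lemma 4.3, the failure probability is at most $14\beta=\delta$. □

COROLLARY 6.3. *From sketches of $a$ and $a'$ with $O(k)$ counters and shared randomness, we can estimate $\langle a,a'\rangle$, with probability $1-\delta$, to within*
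$$O\big((\|a\|\,\mathrm{res}_k(a')+\|a'\|\,\mathrm{res}_k(a))/\sqrt k\big).$$

*Proof.* Independent constant-size sketches [1] give $\alpha=\Theta(\|a'\|)$ and $\alpha'=\Theta(\|a\|)$, which we round up on integer data. If either is zero, return zero. Otherwise form the sketches of $x_\pm=\alpha a\pm\alpha'a'$. These vectors have norm $O(\alpha\alpha')$, and $\mathrm{res}_{2k}(x_\pm)\le\alpha\,\mathrm{res}_k(a)+\alpha'\mathrm{res}_k(a')$. Apply Theorem 6.2 with parameters $2k$ and $\delta/3$, and use $4\alpha\alpha'\langle a,a'\rangle=\|x_+\|^2-\|x_-\|^2$. □

### 6.2 Lower Bounds

An exactly known curve determines the norm, so a lower bound must allow some uncertainty. Let $\mathcal N(a)$ be the set of nonnegative $x\in\mathbb R^n$ with $a_i^*/2\le x_i^*\le2a_i^*$ for all $i$. The proof is a two-point testing argument using Fisher information, a standard method in statistics.

THEOREM 6.4. *Let $a$ be any vector with $t=\mathrm{res}_k(a)/\sqrt k>0$. A linear sketch that estimates $\|x\|$ within $t$ with probability $0.9$, for each $x\in\mathcal N(a)$, has $\Omega(k)$ counters. The constant is absolute, and the sketch may depend on $a$.*

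*Proof.* Assume $a=a^*$, and suppose the sketch has $m\le10^{-7}k$ counters. Put $u_i=\min(a_i,t)$. Then
$$\sum_iu_i^2\ge kt^2.\tag{6.1}$$
Indeed, the first $k$ terms suffice if $a_k\ge t$, and the remaining terms suffice otherwise.

*The inputs.* Draw independent signs $\sigma_i$, and reverse all of them if necessary so that $\sum_i\sigma_ia_i^2\ge0$. The products $\sigma_i\sigma_j$ with $i\ne j$ still have mean zero. Draw independent $\xi_i$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, and a uniform permutation $\psi$. Let $\theta$ be $0$ or $\theta_1=60t/\|a\|$ with equal probability, and set
$$x_{\psi(i)}=a_i\big(1+(\tfrac14+\theta)\sigma_i\big)+\tfrac18u_i\xi_i .$$
Since $\theta_1\le60/\sqrt k\le\frac18$, this entry lies in $[a_i/2,3a_i/2]$. So $x\in\mathcal N(a)$. By averaging, fix the matrix $A$ and the query procedure so that they succeed with probability $0.9$ on this distribution.

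*An accurate estimate reveals $\theta$.* Suppose $\sigma$ and $\psi$ are known. The conditional means of $\|x\|^2$ in the two cases differ by
$$2\theta_1\sum_i\sigma_ia_i^2+(\theta_1/2+\theta_1^2)\|a\|^2\ \ge\ 30t\|a\| .$$
In each case, the terms $x_{\psi(i)}^2$ are independent and lie in intervals of length at most $a_it$. So $\|x\|^2$ is within $10t\|a\|$ of its mean with probability $0.99$. The square of a correct estimate is within $t(2\|x\|+t)\le4t\|a\|$ of $\|x\|^2$. Choosing the nearer mean therefore identifies $\theta$ with probability at least $0.89$.

*The counters do not reveal $\theta$.* Let $v_i$ be column $\psi(i)$ of $A$, and put $\Sigma=\sum_iu_i^2v_iv_i^{\top}$. For $a_i>0$, the vector $v_i$ is in the range of $\Sigma$. For these $i$, define $\lambda_i=\mathsf E_\psi[v_i^{\top}\Sigma^+v_i]$, where $\Sigma^+$ is the pseudoinverse. Then
$$\sum_iu_i^2\lambda_i=\mathsf E\,\mathrm{rank}\,\Sigma\le m .$$

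We claim that $u_i\ge u_j>0$ implies $\lambda_i\le\lambda_j$. For $\kappa>0$, the function
$$\Psi(\alpha)=\mathsf E_\psi\log\det\Big(\kappa I+\sum_i\alpha_iv_iv_i^{\top}\Big)$$
is symmetric and concave on nonnegative vectors $\alpha$. Hence $\alpha_i\ge\alpha_j$ implies $\partial_i\Psi\le\partial_j\Psi$. At $\alpha=(u_i^2)_i$, the derivative $\partial_i\Psi$ tends to $\lambda_i$ as $\kappa\to0$. This proves the claim.

Thus $\lambda_i$ is nonincreasing in $a_i$, while $a_i^2/u_i^2$ is nondecreasing. The Chebyshev sum inequality with weights $u_i^2$, together with (6.1), gives
$$\sum_ia_i^2\lambda_i\le\frac{\|a\|^2\sum_iu_i^2\lambda_i}{\sum_iu_i^2}\le\frac{\|a\|^2m}{kt^2}.$$

Changing $\theta$ shifts the counters by $g=\theta_1\sum_i\sigma_ia_iv_i$. The same shift results from adding to $\xi$ the vector $\omega$ with $\omega_i=8u_iv_i^{\top}\Sigma^+g$. We have $\|\omega\|^2=64g^{\top}\Sigma^+g$, so
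$$\mathsf E\|\omega\|^2=64\theta_1^2\sum_ia_i^2\lambda_i\le480^2m/k .$$

Let $\varphi$ be the density of $\xi$. The coordinates of $\nabla\log\varphi(\xi)$ are independent, with mean zero and variance $\pi^2$. Integrating along the shift, the total variation distance between $\xi$ and $\xi+\omega$ is at most
$$\tfrac12\int|\langle\omega,\nabla\varphi\rangle|\le\tfrac\pi2\|\omega\| .$$
Its average over $\sigma$ and $\psi$ is at most $240\pi\sqrt{m/k}<\frac14$. So no test identifies $\theta$ with probability above $5/8$, a contradiction. □

COROLLARY 6.5. *For every $a$ and $\eta>0$, the least number of counters in a linear sketch that estimates the norm on $\mathcal N(a)$ within $\eta$, with probability $0.9$, is $\Theta(k_0)$, where*
$$k_0=\min\{k\ge1:\mathrm{res}_k(a)\le\eta\sqrt k\}.$$
*The forest sketch attains this bound knowing only $k_0$.*

*Proof.* For the upper bound, apply Theorem 6.2 with $k=4k_0$. For the lower bound, when $k_0>1$, apply Theorem 6.4 with $k=k_0-1$. □

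For example, take curves within a factor of two of a Zipf curve with fixed parameter $z$, and let $n\ge\varepsilon^{-1/z}$. The number of counters for relative error $\varepsilon$ is as follows.

| Value of $z$ | $\frac12<z\le1$ | $1<z$ |
|---|---|---|
| Upper bound of [7] for Zipf data | $O(\varepsilon^{-4/(1+2z)})$ | $O(\varepsilon^{-2/(1+z)})$ |
| Corollary 6.5 | $\Theta(\varepsilon^{-1/z})$ | $\Theta(\varepsilon^{-1/z})$ |

### 6.3 An application: measuring the skew

The residual norm tells a user how well $k$ items describe the stream. It can be estimated with fewer counters than it takes to find those items.

THEOREM 6.6. *For fixed $\gamma>0$, with $O(k/\varepsilon^{2+\gamma})$ counters we can estimate $\mathrm{res}_k(a)$ within a factor $1\pm\varepsilon$, with probability $1-\delta$.*

*Proof.* Build the sketch with parameter $K=\lceil k/\varepsilon^{2+\gamma}\rceil$, choosing $q$ so that $1-2/q\ge2/(2+\gamma)$. Write $\rho=\mathrm{res}_k(a)$. Then $w\tau^2=O(\rho^2)$.

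Let $\eta^2$ be the sum of the $k$ largest values of $Q_c^2\tau^2$. By Theorem 5.5 and the Hölder inequality,
$$\eta^2=O(k^{1-2/q}w^{2/q}\tau^2)=O(\varepsilon^2\rho^2).$$
On any $k$ cells, and hence on any $k$ items, $\tilde a$ is within distance $\eta$ of the vector of magnitudes of $a$.

Discard the $k$ cells with the largest $|\tilde y_c|$. Let $I$ be their leaders, and let $\mathcal A$ be the remaining cells. With $J=\{1,\dots,k\}$, the choice of $I$ gives
$$\|a_{J\setminus I}\|\le\|\tilde a_{J\setminus I}\|+\eta\le\|\tilde a_{I\setminus J}\|+\eta\le\|a_{I\setminus J}\|+2\eta .$$
So the norm of $a$ outside $I$ lies between $\rho$ and $\rho+2\eta$. Removing the non-leaders of the discarded cells changes it by at most $\eta$. Hence $U=\sum_{c\in\mathcal A}\|a_c\|^2$ satisfies $\sqrt U=(1\pm O(\varepsilon))\rho$.

Since $\tau\le Q_c\tau\le\eta$, Lemma 6.1 gives
$$(\hat U-U)^2=O(\eta^2U+\eta^2\rho^2)=O(\varepsilon^2\rho^4).$$
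Return $\sqrt{\max(\hat U,0)}$, and rescale $\varepsilon$ by a constant. □

## 7 Conclusions

A linear sketch with $O(k)$ counters can keep $k$ frequent items apart, up to the noise from the remaining items. At constant accuracy and failure probability, this removes the logarithmic overhead from estimating the rank–frequency curve and the residual norm. It also determines, up to a constant factor, the size of the best linear sketch for the $L_2$ norm around every curve.

Two questions remain. Theorems 5.6 and 5.7 differ by a factor $\varepsilon^{-\gamma}$, so the exact dependence on $\varepsilon$ is open. Our query procedure is a polynomial search of high degree, and a near-linear procedure with small constants would be needed before the method could be used in practice.
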